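# Identifying Hidden Causal Mechanisms from One Statistic per Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that detect hidden confounders from multi-context data typically compare distributions between contexts, and need mechanism shifts to be sparse and independent. We show that both requirements can be dropped when mechanisms *recur*. Suppose that in each context every mechanism, observed or hidden, takes one of about $m$ random variants, and that we measure only an unknown analytic function of these variants. The function need not be invertible, and its value may be a single number. We prove that the most economical explanation of such data reveals how many mechanisms affect the measurement and, on all but an arbitrarily small fraction of contexts, which contexts share which variant. This takes $O(m)$ contexts measured to inverse-polynomial accuracy, and both requirements are necessary. As consequences, we identify hidden variables together with the observed variables they affect, and predict unseen combinations of mechanisms.

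## 1 INTRODUCTION

A causal model describes a system as a collection of mechanisms, each of which can be replaced without touching the others. Data from several hospitals, cell lines or markets result from many such replacements. If we knew which mechanism had been replaced where, we could read these data as a factorial experiment, including on variables that nobody measured.

Mameche et al. (2024) express this knowledge by giving each variable a *partition* of the contexts into groups that share its mechanism. They observe that a hidden confounder makes the partitions of observed conditionals dependent, and use this to find confounded variables. Their approach needs these conditionals to stay unchanged between most contexts, and they report that it loses power when shifts are dense. It also needs the true partitions to be independent, since coordinated interventions would otherwise resemble confounding.

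This leaves open whether the true partitions themselves can be recovered when no observed distribution stays the same. One might expect that they cannot. An unknown nonlinear function mixes the mechanisms, and nonlinear mixtures are unidentifiable even when the function is invertible (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). With hidden variables it is usually not invertible.

We show that they can be recovered, provided each mechanism has a limited repertoire of variants. Think of clinics that each combine one of $m$ patient populations, one of $m$ treatment policies and one of $m$ assays. Almost every clinic has its own outcome distribution. Yet the mean outcomes of $km$ clinics are generated by only $3m$ variants, so for large $k$ they are highly compressible. Our main result is that there is essentially one best way to compress them, which is to find the populations, policies and assays.

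**Contributions** We introduce a score that counts the parts of an explanation, and prove that its minimizers recover the partition of every mechanism affecting the measurement (Theorem 3.1). The theorem allows unknown, non-invertible analytic mixing, scalar measurements, dependent shifts and adversarial errors. We show that the fitted explanation predicts new combinations of mechanisms, and that the data requirements are necessary. Finally, we derive guarantees for hidden variables and jointly confounded sets (Theorem 4.1). The results concern identifiability and sample size; we do not give an efficient optimizer.

## 2 PROBLEM AND ASSUMPTIONS

We first describe how contexts are generated and what is measured in them.

### 2.1 Problem Setting

Let $V=X\cup Z$ consist of $n$ variables, of which $X$ are observed and $Z$ are hidden, with arbitrary state spaces. The mechanism of variable $v$ is indexed by a parameter $\theta_v\in D_v=[0,1]^{d_v}$, where $d_v\ge1$. Neither $n$, the dimensions $d_v$, nor the families of mechanisms are known. We are given only a bound $K\ge\sum_v d_v$.

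There are $N$ contexts. Context $c$ carries a hidden *label* $a_v(c)\in\{0,\dots,m_v\}$ for each $v$, and uses the parameter $\theta_{v,a_v(c)}$. Label $0$ denotes a fixed *baseline* $\theta_{v,0}\in D_v$, which may never occur. The other labels denote *variants*. For a label vector $a$ we write $\theta_a=(\theta_{v,a_v})_v$. The true partition $\Pi_v^*$ groups the contexts by the value of $a_v$.

**Problem Statement.** From noisy statistics of the observed variables in each context, determine the number of mechanisms, their partitions $\Pi^*_v$, and the observed variables that each affects.

### 2.2 Recurring Mechanisms

Fix $\kappa\ge1$, and let $m$ be a known bound with $m/\kappa\le m_v\le m$ for all $v$.

**Assumption 1 (Generic Variants)** *The variants $\theta_{v,i}$, $i\ge1$, are independent, and those of mechanism $v$ share an unknown bounded density on $D_v$.*

**Assumption 2 (Recombination)** *The label vectors $a(c)$ are i.i.d. and independent of the variants. If $a$ has $s$ nonzero entries then $P(a)\le\kappa m^{-s}$, and if $s=n$ then also $P(a)\ge m^{-n}/\kappa$.*

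For example, each mechanism may leave its baseline independently with any fixed probability $p\in(0,1]$ and then pick a variant uniformly. Small $p$ gives sparse shifts and $p=1$ gives dense ones. The assumption also permits dependent labels, as long as their likelihood ratio to such a product law is bounded above and below.

### 2.3 Probes

A *probe* is a finite vector of statistics of the observed distribution, viewed as a function $F:\prod_vD_v\to\mathbb R^q$ of the parameters. The mean of one observed variable is an example. The data are estimates $y_c$ of $F(\theta_{a(c)})$. Vector norms are maximum norms.

**Assumption 3 (Analytic Probe)** *The unknown function $F$ is real analytic on a neighborhood of $\prod_vD_v$.*

A probe may see only part of a mechanism. Write $\omega$ for the parameters of all mechanisms other than $v$, and let
$$E_v(\theta_v)=\operatorname{span}\{\nabla_{\theta_v}F_l(\theta_v,\omega):\ l\le q,\ \text{all }\omega\},\qquad r_v=\max_{\theta_v}\dim E_v(\theta_v).$$
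We call $r_v$ the *visible dimension* of $v$, and put $r=\sum_vr_v$. We have $r_v=0$ exactly when $F$ does not depend on $\theta_v$. Since $\omega$ varies, $r_v$ can exceed $q$.

**Assumption 4 (Visibility at the Baseline)** *Either the label $0$ never occurs, or for each $v$ the Jacobian $\partial_{\theta_v}F$ attains rank $r_v$ at some point where all other mechanisms are at their baselines.*

Under dense shifts, then, every analytic function is allowed.

## 3 IDENTIFYING MECHANISMS FROM THEIR RECURRENCE

We start from an example, define our score, and then state its guarantees. All proofs are in Appendix A.

### 3.1 Recurrence Makes Contexts Compressible

Consider a confounded pair with centered noise terms,
$$Z=\theta_Z+\epsilon_Z,\qquad X=\theta_XZ+\epsilon_X,\qquad Y=\theta_YX+Z+\epsilon_Y .$$
Let the labels be independent and uniform on $\{1,\dots,m\}$, and let $N=km$ with $k$ fixed. In expectation only $O(k^2)$ pairs of contexts agree on two mechanisms. The partitions obtained by comparing $P^c(X)$ or $P^c(Y\mid X)$ between contexts thus consist almost entirely of singletons.

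Nevertheless, the $km$ values of the probe $\mathbb E[Y]=\theta_Z(1+\theta_X\theta_Y)$ are a smooth function of three columns, each containing at most $m$ distinct numbers. We will see that this property determines all three partitions, without knowledge of the formula and without measuring $X$.

### 3.2 Scoring Explanations

Fix tolerances $\sigma,\delta>0$. An *explanation* consists of

- a *code* $e\in[0,1]^{N\times\ell}$ with $\ell\le K$, each column of which takes at most $m$ nonzero values, and
- a *decoder* $g:[0,1]^\ell\to\mathbb R^q$, which is a polynomial map bounded by $m$ and of degree at most $m^{1/(2K)}$ in each argument,

such that $\|y_c-g(e_c)\|\le2\sigma$ in all but $\delta N$ contexts.

A *word* is a column together with one of its nonzero values. With $W(e)$ the number of words and $\|e\|_0$ the number of nonzero entries, our score is
$$S(e)=\ell+\frac{\|e\|_0}{N}+\frac{W(e)}{m}.$$
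The three terms count latent coordinates, shifts per context, and stored parameters.

### 3.3 Identifying the True Partitions

**Theorem 3.1 (Identifiability)** *For all $\varepsilon>0$, $K$ and $\kappa$ there are constants $\delta,\lambda,k_0>0$ with the following property. Let Assumptions 1–4 hold for fixed densities, fixed baselines and a fixed nonconstant probe $F$. Let $m$ be sufficiently large, $N\ge k_0m$ and $\sigma=m^{-\lambda}$.*

*With probability at least $1-\varepsilon$ over variants and labels, the following holds for all data satisfying $\|y_c-F(\theta_{a(c)})\|\le\sigma$ in all but $\delta N/2$ contexts. An explanation exists. For every explanation with score within $\delta$ of the minimum, the columns split into disjoint sets $J_1,\dots,J_n$ with $|J_v|=r_v$, and there is a set $\mathcal C_0$ of at least $(1-\varepsilon)N$ contexts such that*
$$e_{cj}=e_{c'j}\iff a_v(c)=a_v(c')\qquad\text{for all }v,\ j\in J_v,\ c,c'\in\mathcal C_0 .$$

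On $\mathcal C_0$, every column thus displays exactly one true partition, and every mechanism affecting the probe appears. The estimator needs only $m$, $K$, $\kappa$ and $\varepsilon$. The unknown $F$ enters only through how large $m$ must be.

Each variant has to recur only a constant number of times on average. If the probe consists of expectations of bounded functions, Hoeffding's inequality gives the required accuracy from $O(m^{2\lambda}\log(qN))$ samples per context. The theorem makes no use of a causal graph, so it applies equally to analytic probes of systems with feedback or selection.

The difficulty is that a rival explanation may use a different function, mix the mechanisms, and assign its words differently in every context. We show that any explanation must nevertheless devote $r_v$ words to almost every variant of $v$, and that different variants can rarely share these words. The truth therefore nearly minimizes each of the three terms of $S$ separately, and near-equality in all three forces the true partitions.

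### 3.4 Beyond the Observed Contexts

The recovered mechanisms can be recombined. For a label vector $a$, form a code $e(a)$ by copying, for each $v$, the columns $J_v$ from a context in $\mathcal C_0$ with label $a_v$, if there is one.

**Proposition 3.1 (Recombination)** *The constants in Theorem 3.1 can be chosen so that, if $N\ge k_0m\log m$, the following also holds with probability at least $1-2\varepsilon$ for every explanation in that theorem. A fresh label vector $a$ satisfies*
$$P\big(e(a)\text{ is defined and }\|g(e(a))-F(\theta_a)\|\le7\sigma\big)\ge1-2\varepsilon .$$

Under uniform labels, $O(m\log m)$ contexts thus predict most of the $m^n$ combinations. This includes giving one context the hidden confounder distribution of another.

### 3.5 How Much Data Is Necessary?

**Proposition 3.2 (Lower Bounds)** *Let the labels be independent and uniform on $\{1,\dots,m\}$.*

*(a) Let the variants be uniform on $[0,1]$, and let $F=\cos(2\pi\sum_v\theta_v)$ be measured exactly. If $N=o(m)$, the total variation distance between the data for $n=2$ and for $n=3$ tends to $0$.*

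*(b) Let $F$ be any probe and $N\ge4m$, and let the errors be independent and uniform on $[-\sigma,\sigma]^q$ with $\sigma=m^{-o(1)}$. For any estimator returning at most $K$ partitions, the probability that one of them agrees with $\Pi_1^*$ on some $3N/4$ contexts tends to $0$.*

The number of contexts in Theorem 3.1 is therefore optimal up to a constant factor, and its accuracy up to the value of the exponent.

## 4 DISCOVERING CONFOUNDERS FROM RECURRING MECHANISMS

To pass from partitions to causal structure, we apply Theorem 3.1 to several probes and check which mechanisms they have in common.

**Matching Mechanisms across Probes** Algorithm 1 declares two columns to represent the same mechanism when their partitions nearly coincide. Distinct mechanisms fail this test even if their shifts are dependent, so coordinated interventions within Assumption 2 are not mistaken for a confounder.

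> **Algorithm 1**
> **input:** estimates of several probes in $N$ contexts; a tolerance $\varepsilon'$.
> 1. For each probe, find an explanation of minimum score, using the constants of Theorem 3.1 for $\varepsilon'$.
> 2. Group all columns whose partitions agree after deleting at most $2\varepsilon'N$ contexts.
> 3. **return** one mechanism per group, with its partition and the probes in which it occurs.

**Discovering Hidden Variables** Let the variables follow a DAG $\mathcal G^*$ in which every hidden variable has an observed descendant. Add to each variable $v$ a new parent $I_v$ representing its parameter.

**Assumption 5 (Faithful Probes)** *For each observed $X_i$ and $A\subseteq X\setminus\{X_i\}$, we have a probe $F_{i\mid A}$ of $P(X_i\mid A)$ that satisfies Assumptions 3 and 4. It depends on $\theta_v$ exactly when $I_v$ is d-connected to $X_i$ given $A$.*

**Theorem 4.1 (Hidden Structure)** *Let Assumptions 1, 2 and 5 hold. Given $\varepsilon>0$, let $\varepsilon'$ be sufficiently small in terms of $\varepsilon,K,\kappa$, and let $m$, $N$ and the accuracy of the probes be as in Theorem 3.1 for $\varepsilon'$. With probability at least $1-\varepsilon$, Algorithm 1 finds exactly which mechanisms affect which probes. Its output determines the following.*

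*(a) For any $\mathcal G^*$, and from the probes with $A=\emptyset$ alone: the ancestral relations among observed variables, the number of hidden variables, and the observed descendants of each.*

*(b) If the hidden variables have no parents: which observed variables share a hidden parent with one of their observed ancestors.*

*(c) If in addition there is no such variable, and every hidden variable has at least two children: all of $\mathcal G^*$, up to the names of the hidden variables.*

In (c), the jointly confounded sets may overlap, be nested, or coincide. No minimality condition on the confounders is needed.

## 5 RELATED WORK

The partition model comes from Mameche et al. (2024), and Nanavati et al. (2026) extend their approach to selection bias. Reddy and Balasubramanian (2024) use mechanism shifts to measure confounding. All three assume sparse, independent shifts. Karlsson and Krijthe (2023) test for confounding under independent mechanisms, without recovering the mechanisms in force. The second term of our score follows the shift counting of Perry et al. (2022). Preferring short modular descriptions follows Janzing and Schölkopf (2010) and Mameche et al. (2023).

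Reading each context as one sample, Theorem 3.1 is also a result on nonlinear ICA with discrete sources. Known routes to identifiability use auxiliary variables (Hyvärinen et al., 2019), or invertible mixing together with singularities of the source density (Barin-Pacela et al., 2024; Manring and Huang, 2026). Wu (2026) dispenses with injectivity for piecewise affine maps of Gaussian mixtures. For discrete latent variables, Kivva et al. (2021) and Zhang et al. (2026) use conditions on which measurements each latent variable affects. We use none of these, and allow all sources to enter one scalar.

The closest estimator is the latent quantization of Hsu et al. (2023), which combines one scalar codebook per coordinate with a regularized decoder. They conjecture that the most parsimonious such model is close to the true one, and support this empirically. Theorem 3.1 proves a version of that conjecture for randomly placed source values, with our score in place of their training objective.

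The closest theorems concern unlabeled measurements. Under suitable conditions, generic point configurations are determined by unlabeled distances (Gortler et al., 2019), and generic low-rank matrices by their shuffled entries (Tsakiris, 2022). These results give exact recovery for one known function from exact data. We obtain recovery on most contexts for all analytic functions at once, with the function unknown and the data noisy. Polynomial accuracy is similarly required in regression with an unknown permutation (Pananjady et al., 2016).

Our proof borrows the decomposition of a set family into spread parts (Alweiss et al., 2021; Kupavskii and Zakharov, 2024), and the device of revealing a small random fraction of the unknowns (Montanari, 2008).

## 6 DISCUSSION & CONCLUSION

Causal mechanisms can be identified even when they leave no observed distribution invariant. If their variants recur in different combinations, the most economical explanation of a single statistic separates them, whether or not their variables are measured.

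The result has three main limitations. It requires many variants of finite-dimensional mechanisms, so it complements methods designed for a handful of contexts. The constants in our proof are large. Finally, minimizing the score involves a search over partitions, and it remains open for which probes this can be done in polynomial time.

## Bibliography

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3).

Barin-Pacela, V., Ahuja, K., Lacoste-Julien, S., and Vincent, P. (2024). On the identifiability of quantized factors. *CLeaR*.

Gortler, S. J., Theran, L., and Thurston, D. P. (2019). Generic unlabeled global rigidity. *Forum of Mathematics, Sigma*, 7.

Hsu, K., Dorrell, W., Whittington, J. C. R., Wu, J., and Finn, C. (2023). Disentanglement via latent quantization. *NeurIPS*.

Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3).

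Hyvärinen, A., Sasaki, H., and Turner, R. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.

Janzing, D. and Schölkopf, B. (2010). Causal inference using the algorithmic Markov condition. *IEEE Transactions on Information Theory*, 56(10).

Karlsson, R. and Krijthe, J. (2023). Detecting hidden confounding in observational data using multiple environments. *NeurIPS*.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. (2021). Learning latent causal graphs via mixture oracles. *NeurIPS*.

Kupavskii, A. and Zakharov, D. (2024). Spread approximations for forbidden intersections problems. *Advances in Mathematics*, 445.

Locatello, F., et al. (2019). Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*.

Mameche, S., Kaltenpoth, D., and Vreeken, J. (2023). Learning causal models under independent changes. *NeurIPS*.

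Mameche, S., Vreeken, J., and Kaltenpoth, D. (2024). Identifying confounding from causal mechanism shifts. *AISTATS*.

Manring, I. and Huang, K. (2026). Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4).

Nanavati, P., Vreeken, J., and Kaltenpoth, D. (2026). Identifying structural biases from causal mechanism shifts. arXiv:2606.18834.

Pananjady, A., Wainwright, M. J., and Courtade, T. A. (2016). Linear regression with an unknown permutation: Statistical and computational limits. arXiv:1608.02902.

Perry, R., von Kügelgen, J., and Schölkopf, B. (2022). Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*.

Reddy, A. G. and Balasubramanian, V. N. (2024). Detecting and measuring confounding using causal mechanism shifts. arXiv:2409.17840.

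Tsakiris, M. C. (2022). Ladder matrix recovery from permutations. arXiv:2207.10864.

Wu, P. (2026). Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182.

Zhang, W., Wang, Y., and Gu, Y. (2026). Discrete causal representation learning. arXiv:2603.25017.

## A Proofs

### A.1 Conventions

For Theorem 3.1 and Proposition 3.1, discard the mechanisms with $r_v=0$. Marginalizing their labels preserves Assumption 2, with a larger constant depending only on $K$ and $\kappa$. Thus $1\le n\le r\le K$. Put $k=N/m$.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $K,\kappa$, unless subscripted by $F$. We choose, in this order: $\delta$ small; $\lambda$ and an integer $t$ large; $\eta\le\delta$ small; $\xi$ small; $k_0$ large; and $m$ large. Only the last choice depends on $F$, the densities and the baselines.

A *block* $\alpha=(v,i)$, with $i\ge1$, is viewed as the set of contexts with $a_v(c)=i$. We write $\theta_\alpha=\theta_{v,i}$ and $r_\alpha=r_v$. Likewise, a word is viewed as the set of contexts having that value in that column. Every context lies in at most $K$ blocks and $K$ words. By Assumption 2, a context lies in a given block with probability $\Theta(1/m)$, and in two given blocks of different mechanisms with probability $\Theta(1/m^2)$. It has no zero label with probability $\Omega(1)$.

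Let $\gamma=1/\log m$. A tuple of $r_\alpha$ label vectors $a$, each with $a_v=i$, is a *witness* for $\alpha=(v,i)$ if the stacked Jacobians $\partial_{\theta_v}F(\theta_a)$ have an $r_\alpha\times r_\alpha$ minor of absolute value at least $\gamma$. A tuple of contexts is a witness if its label vectors form one.

Given a code and decoder, a context is *sound* if $\|g(e_c)-F(\theta_{a(c)})\|\le3\sigma$. In any explanation of data as in Theorem 3.1, all but $3\delta N/2$ contexts are sound.

We use three standard facts about decoders.

- **(D1)** They are $2Km^2$-Lipschitz. This follows from Markov's inequality $\sup|p'|\le2(\deg p)^2\sup|p|$ for polynomials on $[0,1]$.
- **(D2)** For each $\ell$, they form a ball of radius $m$ in a normed space of dimension at most $q2^K\sqrt m$. They therefore contain a $\sigma$-net, in the uniform norm, of size at most $(3m/\sigma)^{q2^K\sqrt m}=\exp(o(m))$.
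- **(D3)** Any fixed $C^\infty$ map on $[0,1]^\ell$ is within $\sigma$ of a decoder for large $m$. Indeed, by Jackson's theorem its best polynomial approximation error decays faster than every power of the degree.

### A.2 Three Likely Events

Call a block $\alpha$ *regular* if its size is within a factor $2$ of its mean, and at most $\xi k^{r_\alpha}$ ordered $r_\alpha$-tuples of its contexts fail to be witnesses. Regular blocks have size $\Theta(k)$. Call a context *regular* if all its blocks are regular and any two of them share at most $\xi k$ contexts.

**Lemma A.1 (Regularity)** *With probability at least $1-\varepsilon/3$:*

*(i) all but $\delta m$ blocks and all but $\delta N$ contexts are regular;*

*(ii) $\Omega(N)$ contexts have no zero label;*

*(iii) for all $u\ne v$ and all families $\mathcal A$ of $u$-blocks and $\mathcal A'$ of $v$-blocks, at least $\Omega(N|\mathcal A||\mathcal A'|/m^2)-\delta N$ contexts lie in a block of each family.*

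*Proof.* Fix a block $\alpha$ of mechanism $v$, and $r_\alpha$ label vectors that share the label of $\alpha$ and pairwise share no other nonzero label. The minors of their stacked Jacobian are analytic functions of the variants involved.

One of these minors is not identically zero. If the label $0$ never occurs, the other parameters of the $r_\alpha$ vectors can be chosen freely, and this is the definition of $r_v$. Otherwise, set all variants other than $\theta_\alpha$ to their baselines and use Assumption 4. That minor is therefore nonzero almost surely. There are finitely many patterns of zero labels and $\gamma\to0$, so the tuple is a witness with probability $1-o(1)$, uniformly over such tuples.

In expectation, $\alpha$ has $O(k^{r_\alpha})$ tuples. Of these, $O(k^{r_\alpha-1})$ repeat a context, and $O(k^{r_\alpha}/m)$ consist of distinct contexts two of which share another block. By Markov's inequality for the tuples and Chebyshev's inequality for the size, $\alpha$ is irregular with probability at most
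$$\pi=O(1/k+1/m+o(1))/\xi .$$
By Cauchy–Schwarz, $\mathbb E[|\alpha|\mathbf 1\{\alpha\text{ irregular}\}]=O(k\sqrt\pi)$. Hence the expected fraction of contexts in irregular blocks is $O(\sqrt\pi)$.

Given the labels of a context, two of its blocks share $1+O(k/m)$ contexts in expectation. They share more than $\xi k$ with probability $O(1/k+1/m)/\xi$. All these bounds are arbitrarily small for large $k_0$ and $m$, so Markov's inequality gives (i).

Hoeffding's inequality gives (ii). It also bounds the failure probability of (iii) by $K^24^m\exp(-2\delta^2N)$, which is small for large $k_0$. ∎

The next lemma says that random variants cannot be encoded in substantially fewer words than their total visible dimension.

**Lemma A.2 (Incompressibility)** *With probability $1-o(1)$, the following holds for all codes and decoders, all sets $\mathcal A$ of blocks and all sets $\mathcal B$ of words. Suppose each $\alpha\in\mathcal A$ has a witness of sound contexts that lie in no other block of $\mathcal A$ and in no word outside $\mathcal B$. Then*
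$$\sum_{\alpha\in\mathcal A}r_\alpha\le|\mathcal B|+\delta m .$$

*Proof.* **A small-ball bound.** Fix $\alpha$, a tuple of $s=r_\alpha$ label vectors containing its label, and a target in $\mathbb R^q$ for each vector. Condition on all variants except $\theta_\alpha$. We claim that
$$P(\text{the tuple is a witness and each }F(\theta_a)\text{ is within }5\sigma\text{ of its target})\le m\sigma^{s}.\tag{1}$$
Choose a minor, that is, $s$ outputs and $s$ coordinates of $\theta_\alpha$, and fix the remaining coordinates. This gives a map $\psi:[0,1]^s\to\mathbb R^s$ whose first and second derivatives are $O_F(1)$. Divide its domain into $O_F(\gamma^{-s})$ cubes whose side is a sufficiently small multiple of $\gamma$.

Suppose $|\det D\psi(x_0)|\ge\gamma$ at a point of one cube. The least singular value of $D\psi(x_0)$ is then $\Omega_F(\gamma)$, and on that cube $D\psi$ differs from $D\psi(x_0)$ by at most half this value in operator norm. Thus $\|\psi(x)-\psi(x')\|\ge\Omega_F(\gamma)\|x-x'\|$ on the cube. The points of the cube mapped within $5\sigma$ of the target therefore have volume $O_F((\sigma/\gamma)^s)$.

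Summing over cubes and minors, and integrating over the remaining coordinates, gives volume $O_F(\gamma^{-2s}\sigma^s)$. The density is bounded, so (1) holds for large $m$.

**A union bound.** Suppose the lemma fails, with $b=|\mathcal B|\le Km$. Replace the decoder by a member $\tilde g$ of the net in (D2), and round the values of the words in $\mathcal B$ to a grid of mesh $\sigma/(2Km^2)$. Record:

- $\ell$, $\tilde g$, $\mathcal A$, and the list of $b$ rounded values;
- the label vectors of the witness contexts, of which there are at most $Km$;
- for each of these contexts and each column, a pointer into the list, or the symbol $0$.

For given $b$ there are at most $m^{O(m)}\sigma^{-b}$ possible records. A record specifies a target for each listed label vector $a$, namely $\tilde g$ of its rounded code. By soundness and (D1), $F(\theta_a)$ is within $5\sigma$ of this target.

Now fix a record and condition on the variants outside $\mathcal A$. The requirements for $\alpha\in\mathcal A$ then involve only $\theta_\alpha$, so they are independent for different $\alpha$. By (1), they all hold with probability at most $m^{Km}\sigma^{\sum_{\mathcal A}r_\alpha}\le m^{Km}\sigma^{b+\delta m}$.

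Summing over records and over $b$ bounds the failure probability by $m^{O(m)}\sigma^{\delta m}$. This tends to $0$ when $\lambda$ is a sufficiently large multiple of $1/\delta$. ∎

Let $r(c)=\sum_{v:a_v(c)\ne0}r_v$, and define
$$R^*=\sum_cr(c),\qquad W^*=\sum_vr_vm_v,\qquad S^*=r+R^*/N+W^*/m .$$

**Lemma A.3 (The True Explanation)** *With probability at least $1-\varepsilon/3$, all data as in Theorem 3.1 have an explanation of score at most $S^*$.*

*Proof.* By analyticity, $\dim E_v=r_v$ at almost every interior point of $D_v$. At such a point, choose $r_v$ functions $F_l(\cdot,\omega)$ with independent gradients, and collect them in a map $\psi$. Complete $\psi$ to local coordinates $(\psi,\chi)$ ranging over a box.

On this box the gradients of $\psi$ span $E_v$, since $r_v$ is its maximal dimension. Hence $F(\cdot,\omega)$ does not depend on $\chi$, for any $\omega$. Fixing $\chi$ gives a smooth map $h$ with $F(h(\psi(\theta_v)),\omega)=F(\theta_v,\omega)$ for all $\omega$.

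Finitely many compact sub-boxes of such charts cover a set of variants of probability at least $1-\delta\varepsilon/(6K)$. Move their $\psi$-ranges by invertible affine maps to disjoint closed boxes in $(0,1)^{r_v}$. Using smooth cutoffs and the convexity of $D_v$, extend the corresponding maps $h$ to one $C^\infty$ map $h_v:[0,1]^{r_v}\to D_v$ with $h_v(0)=\theta_{v,0}$.

Encode the baseline by $0$, and each covered variant by its moved $\psi$-value in one fixed box containing it. Replacing one mechanism at a time shows that $F(h_1,\dots,h_n)$ reproduces $F(\theta_{a(c)})$ in every context whose variants are all covered. Give the other contexts the code $0$. By Markov's inequality, there are at most $\delta N/2$ of them with probability at least $1-\varepsilon/3$.

The map $F(h_1,\dots,h_n)$ does not depend on $m$, so (D3) supplies a decoder within $\sigma$ of it. The code has $r$ columns, at most $R^*$ nonzero entries and at most $W^*$ words. ∎

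### A.3 Proof of Theorem 3.1

Assume the events of Lemmas A.1–A.3, and fix an explanation with $S(e)\le S^*+\delta$. Call a word *small* if it contains at most $k/\delta$ contexts. At most $K\delta m$ words are not small.

Since regular blocks have size $\Theta(k)$, we may use two counting facts throughout. Any $O(\delta)m$ regular blocks contain $O(\delta)N$ contexts in total. Conversely, any set of $O(\delta)N$ contexts contains only $O(\delta)m$ entire regular blocks.

**Step 1: Splitting blocks into pieces.** For each regular block $\alpha$, start with the set $T$ of its sound, regular contexts. While $|T|\ge\eta k$, choose an inclusion-maximal set $H$ of small words such that at least $\eta^{|H|}|T|$ contexts of $T$ lie in all words of $H$. The empty set qualifies, and necessarily $|H|\le K$. Remove these contexts from $T$, and call them a *piece* $Q$ with *core* $H(Q)=H$.

Fewer than $\eta k$ contexts are left over in $T$. Every piece satisfies $|Q|\ge\eta^{K+1}k$. By maximality, every small word outside $H(Q)$ contains fewer than $\eta|Q|$ contexts of $Q$.

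We claim that each piece $Q$ of $\alpha$ contains $t$ witnesses such that no two of them meet a common block other than $\alpha$, or a common small word outside $H(Q)$. To see this, draw $t$ tuples of $r_\alpha$ contexts independently and uniformly from $Q$.

- Two given draws share such a word with probability at most $K\eta$.
- They share such a block with probability at most $K\xi\eta^{-K-1}$, since the contexts are regular.
- A given tuple fails to be a witness with probability at most $\xi\eta^{-K(K+1)}$.

By the choice of $\eta$ and $\xi$, a union bound leaves positive probability that none of these events occurs.

**Step 2: Cores contain enough words.** We show that for any set $\mathcal A_0$ of blocks, with one piece $Q_\alpha$ chosen in each,
$$\sum_{\alpha\in\mathcal A_0}r_\alpha\le\Big|\bigcup_{\alpha\in\mathcal A_0}H(Q_\alpha)\Big|+O(\delta)m.\tag{2}$$
Mark every block and every small word independently with probability $\delta$. Call a witness in $Q_\alpha$ *usable* if all blocks other than $\alpha$ that it meets, and all small words outside $H(Q_\alpha)$ that it meets, are marked. The $t$ witnesses from Step 1 are usable independently, each with probability at least $\delta^{2K^2}$. We choose $t$ so that $(1-\delta^{2K^2})^t\le\delta$.

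Let $\mathcal A$ consist of the unmarked blocks of $\mathcal A_0$ that have a usable witness. Let $\mathcal B$ consist of all words in the chosen cores, all marked words, and all words that are not small. Lemma A.2 applies to $\mathcal A$ and $\mathcal B$ for every marking. Each block of $\mathcal A_0$ belongs to $\mathcal A$ with probability at least $1-2\delta$. Taking expectations gives
$$(1-2\delta)\sum_{\alpha\in\mathcal A_0}r_\alpha\le\Big|\bigcup_{\alpha\in\mathcal A_0}H(Q_\alpha)\Big|+(2K+1)\delta m .$$
Since $\sum_\alpha r_\alpha\le Km$, this proves (2).

**Step 3: Removing exceptions.** Call one piece, or a pair of pieces from different blocks, *deficient* if the union of the cores has fewer words than the sum of the corresponding $r_\alpha$. Take a maximal collection of deficient singletons and pairs in which no block is used twice. Applying (2) to all its pieces shows that it has $O(\delta)m$ members.

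Delete all pieces of the blocks it uses. For remaining pieces $Q$ of $\alpha$ and $Q'$ of $\alpha'\ne\alpha$, we then have
$$|H(Q)|\ge r_\alpha,\qquad|H(Q)\cup H(Q')|\ge r_\alpha+r_{\alpha'}.\tag{3}$$

Call a sound, regular context *covered* if it lies in a remaining piece of each of its blocks, and the cores of these pieces are pairwise disjoint. We claim that all but $O(\delta)N$ contexts are covered. Unsound, irregular, left-over and deleted contexts number $O(\delta)N$, so only disjointness remains to be checked.

The pieces of one mechanism are disjoint, and each lies inside every word of its core. A small word is therefore in the cores of at most $L=1/(\delta\eta^{K+1})$ pieces per mechanism. Two pieces of different mechanisms share at most $\xi k$ contexts, since their contexts are regular. Disjointness thus fails for at most $Km\cdot K^2L^2\cdot\xi k\le\delta N$ contexts, by the choice of $\xi$.

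**Step 4: The truth nearly minimizes each term.** By (3), a covered context lies in at least $r(c)$ words. Hence $\|e\|_0\ge R^*-O(\delta)N$.

By Lemma A.1(ii), some covered context has no zero label, so $\ell\ge r$.

All but $O(\delta)m$ blocks contain a covered context, and thus a piece. Applying (2) to these blocks gives $W(e)\ge W^*-O(\delta)m$.

Combine these three bounds with $S(e)\le S^*+\delta$. As $\ell$ is an integer and $\delta$ is small,
$$\ell=r,\qquad\|e\|_0\le R^*+O(\delta)N,\qquad W(e)\le W^*+O(\delta)m.\tag{4}$$

**Step 5: Each variant owns its words.** Call a covered context *tight* if it lies in exactly $r(c)$ words. By (4), all but $O(\delta)N$ contexts are tight. The words of a tight context are exactly those in the cores of its pieces, and its piece in $\alpha$ has a core of size exactly $r_\alpha$.

Let $H_\alpha$ be the union of the cores of those pieces of $\alpha$ that contain a tight context. The second inequality in (3) shows that the sets $H_\alpha$ are pairwise disjoint. For all but $O(\delta)m$ blocks, $H_\alpha$ is nonempty, and then $|H_\alpha|\ge r_\alpha$. Since $\sum_\alpha|H_\alpha|\le W(e)$, (4) implies that $|H_\alpha|=r_\alpha$ for all but $O(\delta)m$ blocks. Call these blocks *good*.

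Let $\mathcal C_1$ be the set of tight contexts all of whose blocks are good. It omits $O(\delta)N$ contexts, and
$$\text{the words of each }c\in\mathcal C_1\text{ form the disjoint union of the sets }H_\alpha\text{ with }\alpha\ni c.\tag{5}$$

**Step 6: Each mechanism owns its columns.** The words of $H_\alpha$, for a good block $\alpha$, share a context and so lie in $r_\alpha$ different columns. Call this set of columns the *type* of $\alpha$. A context has at most one word per column. By (5), two blocks with intersecting types therefore share no context of $\mathcal C_1$.

Let $J_v$ be a most frequent type among the good $v$-blocks. There are at most $2^K$ types, so $\Omega(m)$ of these blocks have type $J_v$. For $u\ne v$, Lemma A.1(iii) gives a context of $\mathcal C_1$ in both a $u$-block of type $J_u$ and a $v$-block of type $J_v$. Hence $J_u\cap J_v=\emptyset$. Since $\ell=r$, the sets $J_v$ partition the columns.

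Any other type $J$ of a good $v$-block intersects some $J_u$ with $u\ne v$. The $v$-blocks of type $J$ then share only $O(\delta)N$ contexts with the $\Omega(m)$ $u$-blocks of type $J_u$. By Lemma A.1(iii), there are only $O(\delta)m$ $v$-blocks of type $J$.

Remove the contexts of all such blocks from $\mathcal C_1$, and call the result $\mathcal C_0$. It omits $O(\delta)N\le\varepsilon N$ contexts. Take $c\in\mathcal C_0$ and $j\in J_v$. By (5), $e_{cj}=0$ if $a_v(c)=0$. Otherwise $e_{cj}$ is the nonzero value of the word of $H_{(v,a_v(c))}$ in column $j$. Different blocks own different words, which proves the equivalence in the theorem. ∎

### A.4 Proof of Proposition 3.1

Condition on the variants. Replace $g$ by a member of the net in (D2), and round the code as in Lemma A.2. The resulting predictor is specified by the rounded decoder, the sets $J_v$, and a table that gives each label of each mechanism either its rounded values or the symbol "undefined". There are $\exp(O(\lambda m\log m))$ such predictors.

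Say that a predictor succeeds on $a$ if it is defined and within $5\sigma$ of $F(\theta_a)$. For large $k_0$, Hoeffding's inequality and a union bound show that, with probability at least $1-\varepsilon$, every predictor has an empirical success rate within $\varepsilon$ of its true rate.

Our predictor succeeds on all of $\mathcal C_0$, because these contexts are sound. Its true success rate is thus at least $1-2\varepsilon$. Undoing the two roundings adds at most $2\sigma$ to the error. ∎

### A.5 Proof of Proposition 3.2

(a) View the contexts as edges of a bipartite multigraph between the labels of mechanisms $1$ and $2$. It contains a cycle with probability at most $\sum_{j\ge1}(N/m)^{2j}=o(1)$.

If it is a forest, remove leaf edges one by one. Each removed context involves a uniform variant that no remaining context involves. The sums $\sum_v\theta_{v,a_v(c)}$ are therefore independent and uniform modulo $1$, for both $n=2$ and $n=3$.

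(b) Fix a list of $K$ partitions. For one of them to agree with $\Pi_1^*$ on a given set of at least $3N/4$ contexts, it must have at most $m$ classes there, and the labels must be constant on each. This has probability at most $m^{m-3N/4}\le m^{-N/2}$. A list that is independent of the labels thus succeeds with probability at most $p=K2^Nm^{-N/2}$.

Comparing the entropy of the data, which lie in a box, with that of the noise bounds the mutual information between labels and data by
$$I\le Nq\log(1+\sup\|F\|/\sigma)=o(N\log m).$$
Fano's inequality bounds the success probability by $(I+\log2)/\log(1/p)$, which tends to $0$. ∎

### A.6 Proof of Theorem 4.1

There are at most $K2^K$ probes, so for small $\varepsilon'$ the conclusion of Theorem 3.1 holds for all of them with probability at least $1-\varepsilon/2$. Two columns of the same mechanism then agree outside $2\varepsilon'N$ contexts.

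As in Lemma A.1, for large $k_0$ and $m$ the following two statements hold with probability at least $1-\varepsilon/2$. There are $\Omega(N)$ contexts with no zero label. For all but $\varepsilon'N$ contexts, any two of the context's blocks share at most $\varepsilon'k$ contexts.

Suppose that columns of different mechanisms $u,v$ agreed outside $2\varepsilon'N$ contexts. Then $\Pi_u^*$ and $\Pi_v^*$ would agree on a set of $(1-4\varepsilon')N$ contexts. At least $\Omega(N)-5\varepsilon'N$ members of this set have both properties above. However, each $u$-block contains at most $\varepsilon'k$ such members, because they all lie in one $v$-block. There are thus at most $\varepsilon'N$ of them, a contradiction for small $\varepsilon'$. The grouping in Algorithm 1 is therefore exact.

(a) The marginal probes affected by $v$ are those of its observed descendants, including $v$ itself if it is observed. We thus know the multiset of these descendant sets. The set belonging to $X_i$ is the smallest one containing $X_i$, which gives the ancestral relations. Removing one copy of this set for each observed variable leaves the sets of the hidden variables.

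(b) Let $A_i$ be the set of observed proper ancestors of $X_i$. If a hidden variable is a parent of both $X_i$ and some $X_j\in A_i$, its mechanism affects both $F_{i\mid A_i}$ and $F_{j\mid\emptyset}$.

Suppose instead that no hidden parent of $X_i$ has a child in $A_i$. Let $A\subseteq A_i$ contain all observed parents of $X_i$. On a path from $I_v$ to $X_i$ that is open given $A$, every interior node is an ancestor of $X_i$. The path cannot enter $X_i$ through an observed parent, and if it enters through a hidden parent $Z$, it must be $I_Z\to Z\to X_i$. Hence
$$F_{i\mid A}\text{ depends exactly on the mechanisms of }X_i\text{ and of its hidden parents.}\tag{6}$$
None of these mechanisms affects the marginal of a variable in $A_i$. So $X_i$ is confounded with an ancestor exactly when $F_{i\mid A_i}$ shares a mechanism with some $F_{j\mid\emptyset}$, $X_j\in A_i$.

(c) Now (6) holds for every $i$. Among the probes $F_{i\mid A_i}$, the mechanism of an observed variable affects only its own probe. The mechanism of a hidden variable affects exactly the probes of its children, of which there are at least two. This identifies the observed mechanisms and the children of every hidden variable.

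Finally, let $X_j\in A_i$. If $X_j$ is a parent of $X_i$, the path $I_j\to X_j\to X_i$ is open given $A_i\setminus\{X_j\}$, so its mechanism affects $F_{i\mid A_i\setminus\{X_j\}}$. If it is not a parent, (6) shows that its mechanism does not affect this probe. This identifies all remaining edges. ∎
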